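# A Multi-Round Genie Bound and a Sharp Factor of Two for the Mismatch Capacity of Very Noisy Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The genie-aided upper bound on the reliability function of a discrete memoryless channel contains a maximization over an auxiliary random variable $U$. We ask what this variable represents and whether it can be dropped. We show that maximizing over it freely and dropping it can each miss the mismatch capacity by an arbitrarily large factor, in opposite directions. We then derive a converse for real-valued additive metrics from two observations: (i) $U$ can be taken to be what the genie learns about a code symbol from the other positions, and (ii) whatever $U$ reveals no longer counts towards the rate when the genie looks again. For very noisy channels with fixed finite alphabets and any fixed real-valued metric, a continuous-time version of the argument shows that, to first order, the mismatch capacity lies between a multi-level superposition coding rate and twice that rate. The factor two does not depend on the alphabets and cannot be reduced. For very noisy channels and rank-one metrics in which no two rows differ by a constant, we find the first-order capacity exactly.

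## I. Introduction

A decoder that maximizes a prescribed additive metric, instead of the likelihood, may lose both rate and reliability. The largest rate it supports is the mismatch capacity, for which no single-letter formula is known [4]. The random coding (LM) rate can be improved by multiuser and superposition constructions [5]–[7], even for binary inputs [8]. Single-letter converses are recent [2], [3].

Somekh-Baruch [1], [2] obtains converses by giving the channel a second output $Z$, observed by a genie that hands the decoder a list of plausible codewords. The statistics of two words in the list are described by an auxiliary variable $U$, and the bound takes the worst case over it. Deleting $U$ gives a simpler function $E^q_{orth}$, proposed in [1] as an approximation to the reliability function in some cases.

We ask which of these two treatments of $U$ is the right one, and we test them at the rate where the reliability function vanishes. Neither is right within any constant factor. A code really can present a nontrivial $U$, so the variable cannot be deleted. But by doing so the code discloses information about itself, and a genie that proceeds in rounds can charge it for the disclosure. This gives a new upper bound on the mismatch capacity.

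The same idea determines the capacity of very noisy channels within a universal constant. For every such family, with a fixed real-valued metric, superposition coding achieves at least half of the mismatch capacity to first order. The constant one half is best possible for the superposition rate that we use. To our knowledge, no alphabet-independent approximation was previously available in this regime.

Section II sets up the problem, and Section III recalls earlier bounds. Section IV states the results. The general converse and the factor-two bounds are proved in Sections V and VI, and Section VII concludes. The remaining proofs are in the appendix.

## II. A Formal Statement of the Problem

Let $W$ be a discrete memoryless channel (DMC) with finite alphabets $\mathcal X,\mathcal Y$. Let $q:\mathcal X\times\mathcal Y\to\mathbb R$ be a metric, and put $q(\mathbf x,\mathbf y)=\sum_iq(x_i,y_i)$. A word $\mathbf X$ is drawn uniformly from a codebook $\mathcal C\subseteq\mathcal X^n$. The decoder maximizes $q(\cdot,\mathbf Y)$ over $\mathcal C$ and breaks ties uniformly. We write $P_e$ for the average error probability, $C_q(W)$ for the mismatch capacity and $E^q(R,W)$ for the reliability function. Logarithms are natural.

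Discarding the worse half of a codebook and keeping its most popular composition costs no rate. We may therefore work with constant-composition codes and with the maximal error probability.

The *margin* of a codebook is
$$\Lambda(\mathcal C)=\mathbb E\Big[\max_{\mathbf x'\in\mathcal C}q(\mathbf x',\mathbf Y)-q(\mathbf X,\mathbf Y)\Big].$$
The bracket is $O(n)$ and vanishes when decoding is correct. Hence $P_e\to0$ implies $\Lambda=o(n)$.

A *martingale* will mean a finite martingale $\pi_0,\pi_1,\dots$ with values in the simplex $\mathcal P(\mathcal X)$. Equivalently, $\pi_k=P_{X|U_k}$ for a Markov chain $U_0-U_1-\cdots-X$.

**Very noisy channels** [9]. Fix a strictly positive distribution $\Gamma$ on $\mathcal Y$. Let $\mathcal H$ be the Euclidean space of functions on $\mathcal Y$ with zero $\Gamma$-mean, with inner product $\langle h,h'\rangle=\mathbb E_\Gamma hh'$. A *very noisy family* consists of channels
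$$W_\varepsilon(y|x)=\Gamma(y)\big(1+\varepsilon g_x(y)\big),\qquad g_x\in\mathcal H,\quad\varepsilon\downarrow0,$$
and a metric $q$ that does not depend on $\varepsilon$.

Let $q_x\in\mathcal H$ be the row $q(x,\cdot)$ minus its $\Gamma$-mean. On a constant-composition code, this centering does not change the decoder. For $f,f':\mathcal X\to\mathcal H$ define
$$\operatorname{Cov}_\pi(f,f')=\tfrac12\sum_{x,x'}\pi(x)\pi(x')\langle f_x-f_{x'},f'_x-f'_{x'}\rangle,$$
and put
$$A(\pi)=\operatorname{Cov}_\pi(q,q),\qquad B(\pi)=\operatorname{Cov}_\pi(g,q).$$
Comparing the sums term by term gives a constant $\sigma_*$ with $|B|\le\sigma_*A$. Implied constants may depend on the family and on other fixed parameters, but never on $n$, $\varepsilon$ or $\pi$.

## III. Previous Bounds and Related Results

For balanced channel-metric pairs, [1] bounds the exponent of codes with composition $P$ by
$$\overline E^q=\min_{P_{Z|X}:\,I(X;Z)\le R}\ \max_{P_{U|XZ}}\ \min_{P_{Y|XZ\tilde X}}\Big[D(P_{YZ|X}\|W_{YZ|X}|P)+I(\tilde X;Y|X,Z)\Big].$$
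Here $W_{YZ|X}$ is any *extension* of $W$, meaning a two-output channel with $Y$-marginal $W$ and finite $\mathcal Z$. The variables $X,\tilde X$ are i.i.d. given $(U,Z)$, and the inner minimum is subject to
$$\mathbb E\,q(\tilde X,Y)\ge\mathbb E\,q(X,Y).\tag{1}$$
Taking $U$ constant and optimizing the extension gives $E^q_{orth}$.

Let $C_{gen}(P,W)$ be the infimum of $I(X;Z)$ over the extensions for which (1) holds for every $P_{U|XZ}$, when $Y$ is drawn from $W_{Y|XZ}$. Define $C_{orth}(P,W)$ in the same way, requiring (1) only for constant $U$. From the definitions:

- $\overline E^q$ can vanish only if $R\ge C_{gen}(P,W)$;
- $E^q_{orth}$ vanishes if $R>C_{orth}(P,W)$.

The quantity $\sup_PC_{gen}(P,W)$ is the capacity bound of [2], and the best general single-letter converse that we know.

For very noisy channels, Abbe and Zheng [10] identified the LM rate with the projection $\varepsilon^2B(P)_+^2/(2A(P))$. Our lower bound is a multi-level form of the superposition coding of [6], [7], analyzed as in Derrida's generalized random energy model [11].

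The converses borrow three tools:

- extrinsic information and area-type accounting, from iterative coding theory [12];
- Lindeberg's method applied to a soft maximum [13];
- the Gaussian observation process known as stochastic localization [14].

Theorem 2 below is close in spirit to Talagrand's theorem that trees capture Gaussian suprema within a constant [15], and to recent information-theoretic proofs of it by Liu and by Zadik. We do not use those results.

## IV. Main Results

### A. A Multi-Round Bound

Given an extension $V$ and a prior $\pi$, draw $(X,Y,Z)\sim\pi\times V$. Then draw $\tilde X$ from the posterior of $X$ given $Z$, independently of $(X,Y)$. The *gain* of $V$ at $\pi$ is
$$G_V(\pi)=\mathbb E\big[q(\tilde X,Y)-q(X,Y)\big].$$

A *ladder* consists of a chain of degraded channels
$$X=Z_K\to Z_{K-1}\to\cdots\to Z_0,\qquad Z_0\text{ constant},$$
together with an extension $V_k$ of $W$ having $Z$-marginal $P_{Z_k|X}$, for each $k<K$. Let $I_k(\pi)$ be the value of $I(X;Z_{k+1}|Z_k)$ when $X\sim\pi$. Define
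$$\overline C(P,W)=\inf_{\text{ladders}}\ \max\Big\{\sum_{k<K}\mathbb E\,I_k(\pi_k)\ :\ \mathbb E\,\pi_0=P,\quad\mathbb E\,G_{V_k}(\pi_k)\le0\ \text{ for all }k<K\Big\},\tag{2}$$
where the maximum is over martingales. For each ladder this is a finite-dimensional problem, by Lemma 2 below.

**Theorem 1.** *Let $W$ be a DMC and let $q$ be real-valued. Constant-composition codes whose compositions tend to $P$ and whose rates are at least $R>\overline C(P,W)$ have $P_e\to1$. Consequently,*
$$C_q(W)\le\sup_P\overline C(P,W),\qquad E^q(R,W)\le\sup_P\ \inf_{W'\ll W:\ \overline C(P,W')<R}D(W'\|W|P).$$

The variables $U_k$ behind the martingale depend on $X$ alone, whereas $U$ in Section III may also depend on $Z$. Moreover, an extension is still useful when some $U$ violates (1). The code is then forced to exhibit such a $U$, and this reduces the next term of the sum.

### B. Very Noisy Channels

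For a finite-valued martingale $\pi_0,\dots,\pi_L$ that ends at a vertex of the simplex, put
$$A_k=\mathbb EA(\pi_{k-1})-\mathbb EA(\pi_k),\qquad B_k=\mathbb EB(\pi_{k-1})-\mathbb EB(\pi_k).$$
Call the martingale *ordered* if all $A_k>0$ and $0<B_1/A_1\le\dots\le B_L/A_L$. Define
$$c_{sc}=\sup\sum_{k=1}^L\frac{B_k^2}{2A_k},\tag{3}$$
where the supremum is over ordered martingales of any length $L\ge0$.

**Theorem 2.** *For every very noisy family,*
$$c_{sc}\ \le\ \liminf_{\varepsilon\downarrow0}\frac{C_q(W_\varepsilon)}{\varepsilon^2}\ \le\ \limsup_{\varepsilon\downarrow0}\frac{C_q(W_\varepsilon)}{\varepsilon^2}\ \le\ 2c_{sc}.$$
*For $0<r<c_{sc}$ and small $\varepsilon$, we have $E^q(r\varepsilon^2,W_\varepsilon)>0$. For every $\gamma<2$ there is a family with $c_{sc}>0$ whose lower limit exceeds $\gamma c_{sc}$.*

**Proof Outline.** The genie watches the metric vector of the codeword through a Gaussian channel of increasing strength. At a chosen time, a competing codeword splits off and is watched separately. We build the channel noise from the genie's noise before the split and the competitor's innovations after it. Reliable decoding then gives one inequality for each splitting time. Hardy's inequality combines these into the factor two.

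For some metrics the lower bound is exact.

**Proposition 1.** *Suppose that $q_x=\alpha_x\theta$ for a unit vector $\theta$ and distinct reals $\alpha_x$. Then*
$$\lim_{\varepsilon\downarrow0}\frac{C_q(W_\varepsilon)}{\varepsilon^2}=c_{sc}=\frac18\Big(\max_{\alpha_x\ge\alpha_{x'}}\langle g_x-g_{x'},\theta\rangle\Big)^2.$$

Provided the centered rows are distinct, this covers binary inputs, binary outputs, and nearest-neighbor decoding on the real line. In particular, the improvement over the LM rate for binary inputs [8] disappears to first order in this regime.

### C. A Comparison to Previous Results

**Proposition 2.**

*(a) Suppose that for all $x\ne x'$,*
$$\max_{y:W(y|x)>0}[q(x',y)-q(x,y)]+\max_{y:W(y|x')>0}[q(x,y)-q(x',y)]>0.\tag{4}$$
*Then $\overline C(P,W)\le C_{gen}(P,W)$ for every $P$.*

*(b) For a very noisy family with distinct $q_x$, we have $\sup_P\overline C(P,W_\varepsilon)\le(4c_{sc}+o(1))\varepsilon^2$.*

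Condition (4) is the strict form of the condition for vanishing zero-error capacity used in [1]. The next result answers the question about $U$.

**Theorem 3.** *Let $d$ be a positive integer.*

*(a) There are a very noisy family and a composition $P^*$ such that*
$$\sup_P\overline C(P,W_\varepsilon)\le(1+o(1))\,\varepsilon^2,\qquad C_{gen}(P^*,W_\varepsilon)\ge(d/72-o(1))\,\varepsilon^2.$$

*(b) There is a very noisy family with $c_{sc}\ge d/2$ and $\sup_PC_{orth}(P,W_\varepsilon)\le5\varepsilon^2$ for small $\varepsilon$.*

By (a), $\overline E^q$ can stay positive for every extension up to an arbitrarily large multiple of the capacity, and Theorem 1 improves on [2] by an unbounded factor. By (b), $E^q_{orth}$ is not an upper bound on the reliability function, even after maximization over $P$.

## V. Proof of Theorem 1

Let $T$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Write $\mathbf Z_{\sim i}=(Z_j)_{j\ne i}$.

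**Lemma 1.** *Send $\mathbf X$ through $V^n$, where $V$ is an extension of $W$. Let $\pi$ be the law of $X_T$ given $(T,\mathbf Z_{\sim T})$. Then $n\,\mathbb EG_V(\pi)\le\Lambda(\mathcal C)$.*

*Proof.* Draw $\tilde{\mathbf X}$ from the posterior of $\mathbf X$ given $\mathbf Z$, independently of $(\mathbf X,\mathbf Y)$. Condition on $T=i$ and on $\mathbf Z_{\sim i}$. Since the channel is memoryless, $(X_i,Y_i,Z_i)\sim\pi\times V$, and $\tilde X_i$ is drawn from the Bayes update of $\pi$ by $Z_i$. Therefore
$$n\,\mathbb EG_V(\pi)=\mathbb E\big[q(\tilde{\mathbf X},\mathbf Y)-q(\mathbf X,\mathbf Y)\big].$$
This is at most $\Lambda(\mathcal C)$, because $\tilde{\mathbf X}$ is a codeword. ∎

**Lemma 2.** *Let $\phi_0,\dots,\phi_K$ be continuous vector-valued functions on $\mathcal P(\mathcal X)$. As $(\pi_k)$ ranges over all martingales, the vectors $(\mathbb E\phi_k(\pi_k))_{k\le K}$ form a compact set. Each is attained by a martingale with a bounded number of paths.*

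*Proof.* Let $S_K$ be the graph of $\phi_K$, and define recursively
$$S_k=\{(\pi,\phi_k(\pi),w):(\pi,w)\in\operatorname{conv}S_{k+1}\}.$$
These sets are compact. By backward induction, for any martingale, $\pi_k$ and the conditional expectations of $\phi_k(\pi_k),\dots,\phi_K(\pi_K)$ at time $k$ form a point of $S_k$. Conversely, Carathéodory's theorem realizes every point of $\operatorname{conv}S_0$ with bounded branching at each step. The set in question is thus a projection of $\operatorname{conv}S_0$. ∎

Fix a ladder whose maximum in (2) is below $R$, and pass each symbol of $\mathbf X$ down the chain independently. Let $\pi_k$ be the law of $X_T$ given $(T,\mathbf Z_{k,\sim T})$. Degradedness makes $(\pi_k)$ a martingale, and its mean is the composition of the code. By the chain rule and memorylessness,
$$\log|\mathcal C|=\sum_kI(\mathbf X;\mathbf Z_{k+1}|\mathbf Z_k)\le\sum_k\sum_iI(X_i;Z_{k+1,i}|\mathbf Z_k)=n\sum_k\mathbb EI_k(\pi_k).$$

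Lemma 1 gives $\mathbb EG_{V_k}(\pi_k)\le\Lambda/n$ for every $k$. The functions $I_k$ and $G_{V_k}$ are continuous. By Lemma 2, no sequence of codes with compositions tending to $P$ and rates at least $R-o(1)$ can therefore have $\Lambda=o(n)$.

Suppose that $P_e\le1-2\delta$ along a subsequence, with $\delta>0$. Then at least a fraction $\delta$ of the words are decoded correctly with probability at least $\delta$. For each such word $\mathbf x$, the function
$$\mathbf y\mapsto\max_{\mathbf x'\in\mathcal C}q(\mathbf x',\mathbf y)-q(\mathbf x,\mathbf y)$$
has bounded differences and vanishes with probability at least $\delta$. By McDiarmid's inequality, its mean is $O(\sqrt n)$. These words form a code of rate at least $R-o(1)$ and margin $O(\sqrt n)$, a contradiction. Hence $P_e\to1$.

The capacity bound follows by passing to a subsequence of convergent compositions $P_n\to P$. For the exponent, take $W'\ll W$ with $\overline C(P,W')<R$. Its error probability $P_e'$ tends to one, and data processing gives
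$$nD(W'\|W|P_n)\ge P_e'\log(1/P_e)-\log2.\qquad∎$$

## VI. Proof of Theorem 2

This section proves the bounds. The sharpness of the factor two is proved in Appendix A.

### A. The Lower Bound

Fix an ordered martingale with $\pi_L=\delta_X$, and put
$$\sigma_k=B_k/A_k,\qquad d_k=\sum_x\big(\pi_k(x)-\pi_{k-1}(x)\big)q_x.$$
Orthogonality of martingale increments gives $\mathbb E\|d_k\|^2=A_k$ and $\mathbb E\langle g_X,d_k\rangle=B_k$.

Fix $0<\tau<1/4$ and build a random tree. The root carries $n$ independent copies of $\pi_0$. Each node at level $k-1$ has
$$\big\lfloor\exp\{n\varepsilon^2(\tfrac12-2\tau)\sigma_kB_k\}\big\rfloor$$
children, and each child independently extends all $n$ paths by one step. The leaves are the codewords. For a node at level $k$, let $S_k=\sum_id_{k,i}(Y_i)$. The centered score of a leaf is a common root term plus $\sum_kS_k$ along its path.

On the transmitted path, $S_k$ is a sum of $n$ bounded i.i.d. terms with mean $\varepsilon B_k$. Except with exponentially small probability,
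$$S_k>n\varepsilon(1-\tau)B_k\quad\text{for all }k.\tag{5}$$

Consider a path that leaves the transmitted one at level $j$. Fix $k\ge j$ and put $\Sigma=\sum_{l=j}^k\sigma_lB_l$. Given the transmitted path and $\mathbf Y$, the increments of the new path are martingale differences. Also $\mathbb E\,d_l(Y)^2=A_l+O(\varepsilon)$. Hence
$$\mathbb E\exp\Big\{\varepsilon\sum_{l=j}^k\sigma_lS_l\Big\}=\big(1+\varepsilon^2\Sigma/2+O(\varepsilon^3)\big)^n.$$
At most $\exp\{n\varepsilon^2(\frac12-2\tau)\Sigma\}$ such paths end at level $k$. By Markov's inequality and the union bound, all of them satisfy
$$\sum_{l=j}^k\sigma_l\big(S_l-n\varepsilon(1-\tau)B_l\big)<0,\tag{6}$$
except with probability at most $\exp\{-n\varepsilon^2(\tau\Sigma-O(\varepsilon))\}$.

Suppose that (6) holds for all $j\le k$. The weights $1/\sigma_l$ are positive and nonincreasing, so summation by parts gives
$$\sum_{l\ge j}S_l<n\varepsilon(1-\tau)\sum_{l\ge j}B_l.$$
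By (5), the transmitted leaf then has strictly the largest centered score.

For small $\varepsilon$, some tree therefore has exponentially small error probability under the centered metric, with ties counted as errors. Keep its better half, and then the most popular composition. The remaining words are distinct, and on them the centered metric is equivalent to $q$. The rate tends to $(1-4\tau)\varepsilon^2\sum_kB_k^2/(2A_k)$. This proves the lower bound and the positivity of the exponent.

### B. The Upper Bound

For $f:\mathcal X\to\mathcal H$, let $V_f$ be the extension that, for each $x$, maximally couples $Y\sim W_\varepsilon(\cdot|x)$ with $Z\sim\Gamma\cdot(1+\varepsilon f_x)$.

**Lemma 3.** *Uniformly over priors $\pi$ and bounded $f$,*
$$I(X;Z)=\tfrac{\varepsilon^2}2\operatorname{Cov}_\pi(f,f)\,(1+O(\varepsilon)),\qquad G_{V_f}(\pi)=\varepsilon\operatorname{Cov}_\pi(f-g,q)+O\big(\varepsilon^2A(\pi)\big).$$

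*Proof.* The first formula is the second-order expansion of the divergence.

For the second, $X$ and $\tilde X$ are exchangeable given $Z$, so
$$G_{V_f}(\pi)=\mathbb E\big[(q_{\tilde X}-q_X)(Y)-(q_{\tilde X}-q_X)(Z)\big].$$
The probability of $(x,y,z,\tilde x)$ is $\pi(x)\pi(\tilde x)V_f(y,z|x)(1+O(\varepsilon))$. The integrand vanishes unless $Y\ne Z$ and $q_X\ne q_{\tilde X}$, an event of probability $O(\varepsilon A(\pi))$. Dropping the factor $1+O(\varepsilon)$ thus costs $O(\varepsilon^2A(\pi))$. What remains is
$$\varepsilon\sum_{x,\tilde x}\pi(x)\pi(\tilde x)\langle g_x-f_x,q_{\tilde x}-q_x\rangle=\varepsilon\operatorname{Cov}_\pi(f-g,q).\qquad∎$$

Fix $0<r<\limsup C_q(W_\varepsilon)/\varepsilon^2$. For each $\varepsilon$ in a sequence tending to zero, there are constant-composition codes with $\lceil e^{n\varepsilon^2r}\rceil$ words and vanishing maximal error probability. We let $n\to\infty$ first and $\varepsilon\to0$ afterwards.

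Write $\mathbf q(\mathbf x)=(q_{x_i})_i\in\mathcal H^n$, and define $\mathbf g(\mathbf x)$ likewise. The map $\mathbf q$ is injective on the code for large $n$, since two words with the same image always tie.

**Step 1: Gaussian noise.** Let $\boldsymbol\nu$ be a standard Gaussian vector in $\mathcal H^n$, independent of $\mathbf X$. We claim that
$$\mathbb E\max_{\mathbf x'\in\mathcal C}\big\langle\mathbf q(\mathbf x')-\mathbf q(\mathbf X),\ \varepsilon\mathbf g(\mathbf X)+\boldsymbol\nu\big\rangle\le O(n\varepsilon^{4/3})+o(n).\tag{7}$$

Condition on $\mathbf X=\mathbf x$. Let $\xi_i\in\mathcal H$ be the vector that represents the functional $h\mapsto h(Y_i)$. The $\xi_i$ are independent and bounded, with mean $\varepsilon g_{x_i}$ and covariance $I+O(\varepsilon)$. The function
$$F(\boldsymbol\xi)=\lambda^{-1}\log\sum_{\mathbf x'\in\mathcal C}\exp\{\lambda\langle\mathbf q(\mathbf x')-\mathbf q(\mathbf x),\boldsymbol\xi\rangle\}$$
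is within $\lambda^{-1}\log|\mathcal C|$ of the corresponding maximum. Its second and third derivatives in $\xi_i$ are $\lambda$ and $\lambda^2$ times cumulants of a bounded vector.

By Taylor's formula, replacing one $\xi_i$ by $\varepsilon g_{x_i}+\nu_i$ changes $\mathbb EF$ by $O(\lambda\varepsilon+\lambda^2)$. The left side of (7) is therefore at most
$$\Lambda(\mathcal C)+n\,O(\lambda\varepsilon+\lambda^2+\varepsilon^2/\lambda).$$
Taking $\lambda=\varepsilon^{2/3}$ proves (7).

**Step 2: Accounting for the rate.** Let the genie observe
$$\mathbf O_t=t\,\mathbf q(\mathbf X)+\boldsymbol\beta_t,$$
where $\boldsymbol\beta$ is an independent standard Brownian motion in $\mathcal H^n$. Put
$$\mathbf m_t=\mathbb E[\mathbf q(\mathbf X)\mid\mathbf O_{[0,t]}],\qquad e(t)=\mathbb E\|\mathbf q(\mathbf X)-\mathbf m_t\|^2.$$
We use two classical facts:

- Duncan's formula $I(\mathbf X;\mathbf O_{[0,t]})=\frac12\int_0^te(u)\,du$ [16].
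- The innovation process $\mathbf O_t-\int_0^t\mathbf m_u\,du$ is a Brownian motion in the filtration of $\mathbf O$ [17, Ch. 7].

Let $\pi_s$ be the law of $X_T$ given $(T,\mathbf O_{[0,\varepsilon^2s]})$. This is a martingale in $s$. Put
$$a(s)=\mathbb EA(\pi_s)=e(\varepsilon^2s)/n,\qquad b(s)=\mathbb EB(\pi_s),$$
and note that $a$ is nonincreasing. Fix $S>\sigma_*^2$, and let $t_1=\varepsilon^2S$.

To bound the entropy left at time $t_1$, let $\mathbf Z$ be the second output of $V_f^n$ with $f=(\sigma_*+1)q$, drawn independently of $\mathbf O$ given $\mathbf X$. For small $\varepsilon$, Lemma 3 gives $G_{V_f}\ge\varepsilon A/2$. By Lemma 1, the conditional variance of $q_{X_i}$ given $\mathbf Z_{\sim i}$ tends to zero on average over $i$. Since $q_{X_i}$ takes finitely many values,
$$H(\mathbf X|\mathbf Z)\le\sum_iH(q_{X_i}|\mathbf Z_{\sim i})=o(n).$$
Using Lemma 3 again,
$$H(\mathbf X|\mathbf O_{[0,t_1]})\le\sum_iI(X_i;Z_i|\mathbf O_{[0,t_1]})+o(n)\le n\varepsilon^2(\sigma_*+1)^2a(S)+o(n).$$
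Adding Duncan's formula yields
$$r\le\frac12\int_0^Sa(s)\,ds+(\sigma_*+1)^2a(S)+o(1).\tag{8}$$

**Step 3: A competing codeword.** We show that for $0<s\le S$,
$$\Big(s\,a(s)^2+\int_s^Sa(u)^2\,du\Big)^{1/2}\le b(s)+O(\varepsilon^{1/3})+o(1).\tag{9}$$
This is trivial if $a(s)=0$, so assume $a(s)>0$ and put $t_0=\varepsilon^2s$.

Given $\mathbf O_{[0,t_0]}$, draw a conditionally independent copy $(\tilde{\mathbf X},\tilde{\mathbf O})$ of $(\mathbf X,\mathbf O)$. Let $\mathbf J$ be the innovation process of $\tilde{\mathbf O}$. Its increments after $t_0$ are independent of $\mathbf O_{[0,t_0]}$. By conditional independence, they are independent of the pair $(\mathbf X,\mathbf O_{[0,t_0]})$, which determines $\boldsymbol\beta_{t_0}$. Consequently
$$\boldsymbol\nu=\frac1D\Big(e(t_0)\boldsymbol\beta_{t_0}+\int_{t_0}^{t_1}e(t)\,d\mathbf J_t\Big),\qquad D^2=t_0e(t_0)^2+\int_{t_0}^{t_1}e(t)^2\,dt,$$
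is standard Gaussian and independent of $\mathbf X$.

We compute its correlation with the competitor. First,
$$\mathbb E\langle\mathbf q(\tilde{\mathbf X}),\boldsymbol\beta_{t_0}\rangle=\mathbb E\langle\mathbf m_{t_0},\mathbf O_{t_0}-t_0\mathbf q(\mathbf X)\rangle=t_0\big(\mathbb E\|\mathbf q(\mathbf X)\|^2-\mathbb E\|\mathbf m_{t_0}\|^2\big)=t_0e(t_0).$$
Second, $d\mathbf J_t=(\mathbf q(\tilde{\mathbf X})-\tilde{\mathbf m}_t)\,dt+d\tilde{\boldsymbol\beta}_t$, where $\tilde{\boldsymbol\beta}$ is independent of $\tilde{\mathbf X}$. Therefore
$$\mathbb E\Big\langle\mathbf q(\tilde{\mathbf X}),\int_{t_0}^{t_1}e(t)\,d\mathbf J_t\Big\rangle=\int_{t_0}^{t_1}e(t)^2\,dt.$$
Together these give $\mathbb E\langle\mathbf q(\tilde{\mathbf X})-\mathbf q(\mathbf X),\boldsymbol\nu\rangle=D$. Conditional independence also gives
$$\mathbb E\langle\mathbf q(\tilde{\mathbf X})-\mathbf q(\mathbf X),\mathbf g(\mathbf X)\rangle=-n\,b(s).$$

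Since $\tilde{\mathbf X}\in\mathcal C$, the left side of (7) is at least $D-n\varepsilon b(s)$. Dividing by $n\varepsilon$ proves (9).

**Step 4: Hardy's inequality.** Let $h=S/K$, and sample the martingale at $s=0,h,\dots,Kh$. By Lemma 2 we may pass to the limit in (8) and (9). We obtain a finite-valued martingale whose values $a_k=\mathbb EA(\pi_k)$ and $b_k=\mathbb EB(\pi_k)$ satisfy
$$\sqrt{\Psi(a_k)}\le b_k\quad(1\le k\le K),\qquad\text{where }\ \Psi(u)=h\sum_{l=1}^K\min(u,a_l)^2.$$
For $k=K$ this reads $\sqrt S\,a_K\le b_K\le\sigma_*a_K$, so $a_K=b_K=0$. The limit of (8) then gives
$$r\le\frac h2\max_\pi A(\pi)+\frac h2\sum_{l=1}^Ka_l.\tag{10}$$

Let $\hat b$ be the least concave nondecreasing function on $[0,\infty)$ that lies above the points $(a_k,b_k)$, $1\le k\le K$. It is piecewise linear and eventually constant, with $\hat b(0)=0$. Keep only the times that correspond to its corners, with the origin as the last one. At the last time replace $\pi_K$ by $\delta_X$, where $X\sim\pi_K$; this changes neither $A$ nor $B$.

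The result is an ordered martingale, whose ratios $B_k/A_k$ are the positive slopes of $\hat b$. Hence $\int_0^\infty(\hat b')^2\le2c_{sc}$. Hardy's inequality now gives
$$\int_0^\infty\Big(\frac{\hat b(u)}u\Big)^2du\le4\int_0^\infty\hat b'(u)^2\,du\le8c_{sc}.\tag{11}$$

Between consecutive $a_k$, the function $\sqrt\Psi$ has the convex form $\sqrt{c+c'u^2}$ with $c,c'\ge0$. Beyond $a_1$ it is constant. Hence $\sqrt\Psi\le\hat b$ everywhere. Since $\int_0^\infty\min(u,a_l)^2u^{-2}\,du=2a_l$, (11) yields
$$2h\sum_{l=1}^Ka_l=\int_0^\infty\frac{\Psi(u)}{u^2}\,du\le8c_{sc}.$$
Substituting in (10) and letting $K\to\infty$ gives $r\le2c_{sc}$. ∎

## VII. Concluding Remarks

The auxiliary variable of the genie-aided bound plays the role of the cloud center of a superposition code. Once the genie works in rounds, the same martingales appear in the converse and in the code construction. For very noisy channels the resulting bounds differ by a factor of two.

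Three questions remain. We have not found the exact first-order capacity for a general metric, and Appendix A shows that it is not always $c_{sc}$. The constant-factor guarantee is proved only in the very noisy limit. Finally, the exponent in Theorem 1 is of sphere-packing type. It does not include the term $I(\tilde X;Y|X,Z)$ that makes the bound of [1] tight at rate zero.

## Appendix

Every Euclidean space is isometric to $\mathcal H$ for a suitable $\mathcal Y$. Two of the examples below use $\mathcal X\subset\mathbb R^d$, $\mathcal H=\mathbb R^d\oplus\mathbb R^{\mathcal X}$ and
$$q_x=(x,\eta\,\mathbf 1_x),\qquad g_x=\big(0,-\eta^{-1}\kappa(x,\cdot)\big).\tag{12}$$
Here $\mathbf 1_x$ is a coordinate vector, $0<\eta\le1$, and $\kappa$ is symmetric with zero diagonal. For independent $X,X'\sim\pi$, this gives
$$\langle g_x,q_{x'}\rangle=-\kappa(x,x'),\qquad B(\pi)=\mathbb E\,\kappa(X,X'),\qquad A(\pi)\ge\tfr12\,\mathbb E|X-X'|^2.$$

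### A. Sharpness of the Factor Two

Let $\mathcal X=\{1,\dots,N\}^d$ with $N=\lceil\exp(d^{1/4})\rceil$. In (12) take
$$\kappa(x,x')=\rho\,|x-x'|,\qquad\rho=\sqrt d+2d^{1/3}.$$
Since $B$ is positive away from the vertices, $c_{sc}>0$.

*Upper bound on $c_{sc}$.* We have $A\le dN^2$ and $B\le\varphi(A)$, where
$$\varphi(u)=\min\big(2\rho u,\ \rho\sqrt{2u}\big)$$
is concave. For an ordered martingale, let $\hat b$ interpolate the points $(\mathbb EA(\pi_k),\mathbb EB(\pi_k))$ linearly and be constant beyond them. Then $\hat b\le\varphi$ by Jensen's inequality, and $\hat b'$ is nonnegative and nonincreasing.

Integration by parts gives $\int(\hat b')^2\le\int\hat b'\varphi'$. By the Cauchy–Schwarz inequality, as $d\to\infty$ and uniformly in $\eta$,
$$c_{sc}\le\frac12\int_0^{dN^2}(\varphi')^2=\rho^2\Big(1+\frac14\log(2dN^2)\Big)=\Big(\frac12+o(1)\Big)d\log N.$$

*Lower bound on the capacity.* Repeat each input letter $m=\lfloor\varepsilon^{-2}\rfloor$ times, and use random coding with uniform $X$ on the resulting channel. By the generalized mutual information bound [18], for any $s>0$ the rate per block
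$$d\log N-\mathbb E\log\sum_{x'}e^{s\Delta_{x'}},\qquad\Delta_{x'}=\varepsilon\sum_{i=1}^m(q_{x'}-q_X)(Y_i),$$
is achievable.

Let $\varepsilon\to0$ and then $\eta\to0$. By the central limit theorem, the $\Delta_{x'}$ converge jointly in law to
$$\langle x'-X,\nu\rangle-\rho\,|x'-X|,$$
where $\nu$ is standard Gaussian in $\mathbb R^d$. The expectation converges as well, because its integrand is Lipschitz in $\Delta$ and the second moments are bounded.

Put $\zeta=(|\nu|-\sqrt d-d^{1/3})_+$ and $s=d\log N$. For $x'\ne X$, the limiting variable is at most $-1+N\sqrt d\,\zeta$. The limiting expectation is therefore at most
$$\log2+sN\sqrt d\ \mathbb E\zeta.$$
Gaussian concentration gives $\mathbb E\zeta=O(\exp(-d^{2/3}/2))$, so the last term vanishes as $d\to\infty$. For large $d$ and sufficiently small $\eta$,
$$\liminf_{\varepsilon\downarrow0}\frac{C_q(W_\varepsilon)}{\varepsilon^2}\ge d\log N-1\ge(2-o(1))\,c_{sc}.\qquad∎$$

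### B. Proof of Proposition 1

Let $\gamma_x=\langle g_x,\theta\rangle$, and let $\Delta$ be the maximum in the statement. Put
$$\phi_x=\gamma_x-\min_{\alpha_{x'}\le\alpha_x}\gamma_{x'}.$$
Then $0\le\phi_x\le\Delta$, and $\phi_x-\gamma_x$ is nondecreasing in $\alpha_x$. Hence, for $\tau>0$, the choice $f_x=(\phi_x+\tau\alpha_x)\theta$ satisfies $\operatorname{Cov}_\pi(f-g,q)\ge\tau A(\pi)$.

By Lemma 3, for small $\varepsilon$ the gain $G_{V_f}$ is positive except at the vertices, where it is zero. Use the ladder with $K=2$ and $V_1=V_f$. The constraint forces $\pi_1$ to be a vertex, so $I_1(\pi_1)=0$. Theorem 1 then gives
$$C_q(W_\varepsilon)\le\tfrac{\varepsilon^2}2\big(\Delta^2/4+O(\tau)+O(\varepsilon)\big).$$

Conversely, if $\Delta>0$, the one-step martingale that starts from the uniform distribution on a maximizing pair gives $c_{sc}\ge\Delta^2/8$. Let $\tau\to0$ and apply the lower bound of Theorem 2. ∎

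### C. Proof of Proposition 2

(a) Let $y_{xx'}$ attain the first maximum in (4). Define an extension $V^*$ as follows. It announces a uniformly random pair $\{x,x'\}$. It also announces $X$, unless $(X,Y)$ equals $(x,y_{xx'})$ or $(x',y_{x'x})$. By (4), $G_{V^*}$ is positive except at the vertices.

Let $V$ be feasible for $C_{gen}(P,W)$. Then $\mathbb EG_V(\pi_1)\ge0$ for every finite-valued $\pi_1$ with mean $P$, since $U=\pi_1$ is an admissible choice.

Let $V_1$ use $V^*$ with probability $\tau$ and $V$ otherwise, and announce which it used. Its gain is $(1-\tau)G_V+\tau G_{V^*}$. In the ladder with $K=2$, the constraint again forces $\pi_1$ to be a vertex. By concavity of $I_0$,
$$\overline C(P,W)\le I_0(P)\le I_{P\times V}(X;Z)+\tau\log|\mathcal X|.$$
Let $\tau\to0$ and optimize over $V$.

(b) Fix $S=Kh>\sigma_*^2$. Use the extensions $V_f$ with $f=\sqrt{kh}\,q$ for $1\le k\le K$, followed by $Z_{K+1}=X$. These outputs form a degraded chain, because each can be obtained from the next by resampling from $\Gamma$ with a fixed probability.

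By Lemma 3, the last constraint forces $\pi_K$ to be a vertex, and $I_k=\varepsilon^2hA/2+O(\varepsilon^3)$ for $k<K$. Pass to a limiting martingale as in Step 4. It satisfies $\sqrt{kh}\,a_k\le b_k$ for $1\le k\le K$, and
$$\limsup_{\varepsilon\downarrow0}\ \sup_P\frac{\overline C(P,W_\varepsilon)}{\varepsilon^2}\le\frac h2\sum_{k<K}a_k.$$

Since $\hat b(u)/u$ is nonincreasing, $0<u\le a_k$ implies $kh\le(\hat b(u)/u)^2$. Thus, by (11),
$$h\sum_{k\ge1}a_k=\int_0^\infty h\,\#\{k\ge1:a_k\ge u\}\,du\le8c_{sc}.$$
Let $h\to0$. ∎

### D. Proof of Theorem 3

(a) In (12), take $\mathcal X=\{0,1\}^d$ and $\eta=1/d$. Let $\kappa$ equal $\frac12$ on the edges $x\sim x'$ of the cube and zero elsewhere. Then $B\le\min(A,\frac12)$. An ordered martingale therefore has all its ratios at most $B_L/A_L\le1$, and $\sum_kB_k\le\frac12$. Hence $c_{sc}\le\frac14$, and Proposition 2(b) gives the first claim.

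Let $P^*$ be uniform, and let $V$ be feasible for $C_{gen}(P^*,W_\varepsilon)$. Write $\iota=I(X;Z)$; we may assume $\iota\le d\varepsilon^2$. Let $v_x(z)=V(z|x)$, and let $\bar v$ be the law of $Z$. Divergence dominates the squared Hellinger distance, so
$$2^{-d}\sum_{x,z}\big(\sqrt{v_x(z)}-\sqrt{\bar v(z)}\big)^2\le\iota.$$
Let $\mathcal Z'$ be the set of $z$ with $v_x(z)\ge\bar v(z)/2>0$ for every $x$. The last inequality, together with $(1+\sqrt2)^2<6$, implies
$$\Pr\{Z\notin\mathcal Z'\}=O(\varepsilon^2),\qquad2^{-d}\sum_x\sum_{z\in\mathcal Z'}\frac{(v_x(z)-\bar v(z))^2}{v_x(z)}\le6\iota.$$

Fix $z\in\mathcal Z'$ and an edge $x\sim x'$. Apply (1) to the $U$ that reveals $X$ unless $Z=z$ and $X\in\{x,x'\}$. This gives
$$\mathbb E[(q_{x'}-q_x)(Y)\mid x,z]+\mathbb E[(q_x-q_{x'})(Y)\mid x',z]\ge0.$$
Put $\ell_x=\sum_{x'\sim x}(q_{x'}-q_x)$. Summing over the edges yields $\sum_x\mathbb E[\ell_x(Y)\mid x,z]\ge0$.

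Now $\langle g_x,\ell_x\rangle=-d/2$ and $\|\ell_x\|^2\le3d$. Therefore
$$\begin{aligned}\frac{\varepsilon d}2=-\mathbb E\,\ell_X(Y)&\le2^{-d}\sum_x\sum_{z\in\mathcal Z'}\big(\bar v(z)-v_x(z)\big)\,\mathbb E[\ell_x(Y)\mid x,z]+O(\varepsilon^2)\\&\le\sqrt{6\iota\,(3d+O(\varepsilon))}+O(\varepsilon^2),\end{aligned}$$
by the Cauchy–Schwarz and Jensen inequalities. Thus $\iota\ge(d/72-o(1))\varepsilon^2$, uniformly in $V$.

(b) This example iterates Lapidoth's parallel-channel construction [5]. Take $\mathcal X=\{\pm1\}^d$, $\mathcal H=\mathbb R^d$, $g_x=x$ and $q_x=(2^jx_j)_{j\le d}$. Reveal the coordinates of a uniform $X$ in the order $d,d-1,\dots,1$. This is an ordered martingale with $B_k^2/A_k=1$ for each $k$, so $c_{sc}\ge d/2$.

Let $P$ be any composition with $A=A(P)>0$; the other case is trivial. Let $w_j\le1$ be the variance of $X_j$. Then
$$B(P)=\sum_j2^jw_j\le\sum_{2^j\le\sqrt A}2^j+\frac1{\sqrt A}\sum_j4^jw_j\le3\sqrt A.$$
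Take $f=(B(P)/A+\tau)\,q$ with a small fixed $\tau>0$. By Lemma 3, for small $\varepsilon$ and uniformly in $P$,
$$G_{V_f}(P)\ge0,\qquad I(X;Z)\le\big(\tfrac92+O(\tau)+O(\varepsilon)\big)\varepsilon^2\le5\varepsilon^2.$$
Hence $C_{orth}(P,W_\varepsilon)\le5\varepsilon^2$. ∎

## References

[1] A. Somekh-Baruch, "An upper bound on the reliability function of the DMC," arXiv:2209.00968, 2022.

[2] A. Somekh-Baruch, "Upper bounds on the mismatched reliability function and capacity using a genie receiver," arXiv:2203.08524, 2022.

[3] E. Asadi Kangarshahi and A. Guillén i Fàbregas, "A single-letter upper bound to the mismatch capacity," *IEEE Trans. Inf. Theory*, 2021.

[4] J. Scarlett, A. Guillén i Fàbregas, A. Somekh-Baruch and A. Martinez, "Information-theoretic foundations of mismatched decoding," *Found. Trends Commun. Inf. Theory*, 2020.

[5] A. Lapidoth, "Mismatched decoding and the multiple-access channel," *IEEE Trans. Inf. Theory*, 1996.

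[6] A. Somekh-Baruch, "On achievable rates and error exponents for channels with mismatched decoding," *IEEE Trans. Inf. Theory*, 2015.

[7] J. Scarlett, A. Martinez and A. Guillén i Fàbregas, "Multiuser random coding techniques for mismatched decoding," *IEEE Trans. Inf. Theory*, 2016.

[8] J. Scarlett, A. Somekh-Baruch, A. Martinez and A. Guillén i Fàbregas, "A counter-example to the mismatched decoding converse for binary-input discrete memoryless channels," *IEEE Trans. Inf. Theory*, 2015.

[9] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[10] E. Abbe and L. Zheng, "Linear universal decoding for compound channels," *IEEE Trans. Inf. Theory*, 2010.

[11] B. Derrida, "A generalization of the random energy model which includes correlations between energies," *J. Physique Lett.*, 1985.

[12] C. Méasson, A. Montanari and R. Urbanke, "Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding," *IEEE Trans. Inf. Theory*, 2008.

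[13] S. Chatterjee, "A generalization of the Lindeberg principle," *Ann. Probab.*, 2006.

[14] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, 2013.

[15] M. Talagrand, "Regularity of Gaussian processes," *Acta Math.*, 1987.

[16] T. E. Duncan, "On the calculation of mutual information," *SIAM J. Appl. Math.*, 1970.

[17] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed. Springer, 2001.

[18] G. Kaplan and S. Shamai, "Information rates and error exponents of compound channels with application to antipodal signaling in a fading environment," *AEÜ*, 1993.
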